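# Convex Constraints Can Destroy the Convergence of the Min-Min Method for Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Min-Min method of Wang et al. (2024) learns the prior variances and the noise level in sparse Bayesian learning (SBL). Its authors suggest adding convex constraints on the weights and leave convergence in that case open. We show that it can fail.

Take any data whose non-negative exact solutions form a polytope of dimension at least three that contains a strictly positive point. For every $\eta>0$ and every sufficiently small hyperprior scale, we construct a smooth convex constraint set, within distance $\eta$ of this polytope, for which the method fails to converge from almost every starting point. The constrained objective tends to its global minimum, while the estimate returns infinitely often to within $\eta$ of every vertex. The dimension and the regularity are sharp, since the method always converges for constraint sets of dimension at most two and for finitely many analytic constraints.

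When the polytope has dimension at least eight and nonsmooth convex constraints are allowed, we also determine how fast this motion can be. For small $\eta$ and nondecreasing $n_j$, some constraint and start complete the $j$th tour of the vertices in $n_j$ iterations, for all large $j$, if and only if $\sum_j1/n_j<\infty$.

## 1. Introduction

SBL (Tipping, 2001) estimates a sparse weight vector in the model

$$y=\Phi w+\text{noise},\qquad \Phi=[\phi_1,\dots,\phi_m]\in\mathbb R^{n\times m}.$$

The noise is $\mathcal N(0,\lambda I)$, and $w_i$ has prior $\mathcal N(0,\gamma_i)$. Wang et al. (2024) give $\lambda$ and each $\gamma_i$ an inverse-Gamma hyperprior with shape $a_0>0$ and scale $b_0>0$. Their Min-Min method alternates a weighted least-squares problem in $w$ with closed-form updates of $(\gamma,\lambda)$. Their main theorem asserts convergence to a stationary point from every start.

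Because the least-squares problem is convex, it can absorb side information of the form

$$f_i(w)\le0,\qquad h_j(w)=0,\tag{1}$$

with $f_i$ convex and $h_j$ affine. Section 4.3 of their paper proposes this extension, with non-negative sparse coding as its example, and notes that their guarantee does not cover it. We determine how far the guarantee extends. There are three contributions.

1. For every closed convex constraint, all cluster points are stationary for a constrained objective. The whole sequence converges if the constraints are finitely many and analytic, or if the feasible set has dimension at most two (Theorem 3.1).

2. Neither condition can be relaxed. Suppose the non-negative solutions of $\Phi w=y$ form a polytope of dimension $d\ge3$ with a strictly positive point, and $b_0$ is small. Then the equalities $\Phi w=y$, together with one $C^\infty$ convex inequality approximating $w\ge0$, make the method fail to converge from **almost every** start (Theorem 3.2).

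3. For such data with $d\ge8$, we characterize how often the estimate can travel among the sparse solutions (Theorem 3.3). The construction uses a nonsmooth constraint lying between $w\ge\eta\mathbf1$ and $w\ge0$, with no equalities, and works on an open set of starts. It can make $\Omega(\sqrt N/\log N)$ complete tours in $N$ iterations, whereas every convex constraint allows only $o(\sqrt N)$.

### 1.1. Related Work

**Convergence of SBL.** Wipf & Nagarajan (2007; 2010) developed the reweighting view of SBL and established concavity properties of its penalty in weight space. Lemma 2.3 is a version of their observation with hyperpriors and a learned noise level. Yu et al. (2024) and Balaji et al. (2026) give unified treatments of the standard updates. Ollila et al. (2026) prove an $O(N^{-1/2})$ stationarity rate for damped methods with known noise. Ba et al. (2014) study the limit points of constrained reweighted least squares.

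**Tame problems.** Absil et al. (2005) and Bolte & Pauwels (2016) prove convergence of descent and majorization methods from the Łojasiewicz inequality. The analytic case of Theorem 3.1 is a routine application of this technique.

**Non-convergence.** Smooth objectives with a spiral valley go back to Curry (1944) and Palis & de Melo (1982); see also Absil et al. (2005). We borrow this shape. Bolte & Pauwels (2022) construct smooth convex objectives and starting points for which alternating minimization does not converge. Bolte et al. (2022) treat the Frank–Wolfe method, and Anagnostides et al. (2026) treat follow-the-regularized-leader.

Those works design the objective. Here the objective is the analytic SBL objective of given data, and only a convex constraint may be chosen. We know of no earlier example in which SBL or reweighted least squares fails to converge from almost every start.

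**Slow convergence.** Lower bounds for finding stationary points of general smooth functions appear in Cartis et al. (2010), Carmon et al. (2020) and, for fixed dimension, arXiv:2612.42959. Like Cartis et al., we prescribe the iterates first and fit the problem to them. We keep successive tours apart with a Cantor-type arrangement in the spirit of Whitney (1935).

## 2. Methodology

### 2.1. Framework of Constrained SBL

Put $c=2a_0+2$, $b=b_0$ and $u=(u_0,\dots,u_m)=(\log\lambda,\log\gamma_1,\dots,\log\gamma_m)$. With $|\cdot|$ the Euclidean norm, define

$$\Pi(u)=e^{u_0}I+\sum_{i=1}^me^{u_i}\phi_i\phi_i^T,\qquad R(u)=\log\det\Pi(u)+c\sum_{i=0}^mu_i,$$

$$\tau_0(w)=\sqrt{|y-\Phi w|^2+2b},\qquad \tau_i(w)=\sqrt{w_i^2+2b}\quad(i\ge1),$$

$$J(u,w)=R(u)+\sum_{i=0}^m\tau_i(w)^2e^{-u_i}.$$

By their equations (11) and (20), the objective of Wang et al. is $\min_wJ(u,w)$. For a nonempty closed convex set $C\subset\mathbb R^m$, let

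$$\theta(u)=\arg\min_{w\in C}J(u,w),\qquad \mathcal L_C(u)=J(u,\theta(u)).$$

Write $D_i=\partial R/\partial u_i$ and $D=\operatorname{diag}(D_i)$. The **constrained Min-Min method** is

$$\theta^k=\theta(u^k),\qquad u^{k+1}=T(u^k,\theta^k),\qquad T_i(u,w)=\tfrac12\big(u_i+\log\tau_i(w)^2-\log D_i(u)\big).\tag{2}$$

The first step is their problem (30) restricted to $C$. The map $T$ is their update (25)–(26) in logarithmic variables. We write $\mathcal A(u)=T(u,\theta(u))$ and $\delta^k=u^{k+1}-u^k$.

The function $J(u,\cdot)$ is a strongly convex quadratic with coefficients smooth in $u$. Hence $\theta$ is locally Lipschitz, and $\mathcal L_C$ is $C^1$ with $\nabla\mathcal L_C(u)=\nabla_uJ(u,\theta(u))$. This gives

$$\mathcal A_i(u)=u_i+\tfrac12\log\big(1-\partial_i\mathcal L_C(u)/D_i(u)\big).\tag{3}$$

Below, $\kappa$ denotes positive constants. These, and the constants in $O(\cdot)$ and $\asymp$, never depend on iteration indices.

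### 2.2. Analysis of the Reduced Objective

Let $G_0=e^{u_0}\Pi^{-1}$ and $G_i=e^{u_i}\Pi^{-1/2}\phi_i\phi_i^T\Pi^{-1/2}$. These matrices are positive semidefinite and sum to $I$. With $h_i=\operatorname{tr}G_i$, we have $D_i=c+h_i$, and $B=\nabla^2R$ has entries $h_i1_{i=j}-\operatorname{tr}(G_iG_j)$. Therefore

$$B_{ij}\le0\ \ (i\ne j),\qquad B\mathbf1=0,\qquad 0\preceq B\preceq\operatorname{diag}(h),\qquad 0\le h_i\le1\ \ (i\ge1).\tag{4}$$

Define the reduced objective $F(w)=\min_uJ(u,w)$.

**Lemma 2.1.** *The map $T(\cdot,w)$ is a $\frac12$-contraction in $\|\cdot\|_\infty$. Its fixed point $U(w)$ is the unique minimizer of $J(\cdot,w)$ and is analytic in $w$. On bounded sets,*

$$J(u,w)-F(w)\asymp|u-U(w)|^2.\tag{5}$$

*Proof.* By (4), the matrix $\partial_uT=\frac12(I-D^{-1}B)$ has non-negative entries and row sums $\frac12$. The equation $T(u,w)=u$ is equivalent to $\tau_i^2e^{-u_i}=D_i$ for all $i$, which says $\nabla_uJ=0$. Finally, $\nabla_u^2J=B+\operatorname{diag}(\tau_i^2e^{-u_i})\succ0$. The implicit function theorem and Taylor's formula give the remaining claims. □

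Our examples apply to all data with the following property.

**Assumption 2.2.** The set $P=\{w\ge0:\Phi w=y\}$ is bounded and contains a point with all coordinates positive.

This holds, for instance, if $\Phi$ has a strictly positive row and $y=\Phi w^\circ$ with $w^\circ>0$. Then $P$ is a polytope of dimension $d=\dim\ker\Phi$. Its vertices are the non-negative solutions supported on linearly independent columns.

For subsets of $P$, interiors, boundaries and critical points are taken relative to $\{\Phi w=y\}$. Put $P_\nu=\{w\in P:\min_iw_i\ge\nu\}$.

**Lemma 2.3.** *On $P$ we have $F(w)=\hat F(\tau_1(w),\dots,\tau_m(w))$, where $\hat F$ is smooth on $(0,\infty)^m$ and*

$$2c\le\partial\hat F/\partial\log\tau_i\le3c.\tag{6}$$

*On $P_{3\sqrt b}$, the Hessian of $F$ along $\ker\Phi$ is negative definite.*

*Proof.* Define $\hat F$ by minimizing $J$ over $u$, with $\tau_0^2=2b$ and with $\tau_1,\dots,\tau_m$ as free parameters. It is smooth by the argument of Lemma 2.1. At the minimizer, $\partial\hat F/\partial\log\tau_i=2\tau_i^2e^{-u_i}=2(c+h_i)$. This gives (6), since $h_i\le1\le c/2$.

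Substituting $\gamma_i=\tau_ig_i$ shows that $\hat F(\tau)-c\sum_{i\ge1}\log\tau_i$ equals

$$\min_{g>0,\ \lambda>0}\Big[\sum_{i\ge1}\Big(\frac{\tau_i}{g_i}+c\log g_i\Big)+\log\det\Big(\lambda I+\sum_{i\ge1}\tau_ig_i\phi_i\phi_i^T\Big)+\frac{2b}\lambda+c\log\lambda\Big].$$

This is a minimum of concave functions of $\tau$, so $\nabla^2\hat F\preceq-c\operatorname{diag}(\tau_i^{-2})$. Now use $\tau_i'=w_i/\tau_i$, $\tau_i''=2b/\tau_i^3$ and (6). The Hessian of $w\mapsto\hat F(\tau(w))$ is at most $c\operatorname{diag}\big((6b-w_i^2)/\tau_i^4\big)$, which is negative definite when all $w_i\ge3\sqrt b$. □

### 2.3. A Level Curve Near All Sparse Solutions

Concavity makes the superlevel sets of $F$ convex, so they can serve as constraints. For small $b$, one of them nearly fills $P$. Let $K_0=\{x\in S^{d-1}:x_1^2+x_2^2=1\}$.

**Lemma 2.4.** *Let Assumption 2.2 hold with $d\ge3$, and let $\eta>0$. There are $\nu\in(0,\eta/(4m)]$ and $b_1>0$ with the following property. For every $0<b<b_1$ there are a level $\ell$ and a diffeomorphism*

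$$W:S^{d-1}\times(-1,1)\to\{w\in P:|F(w)-\ell|<1\},\qquad F(W(x,q))=\ell+q,$$

*such that:*

*(a) Every point of $P$ is within $\eta/2$ of $P_\nu$, and $F\ge\ell+1$ on $P_\nu$. At points of $P$ with a coordinate at most $3\sqrt b$, we have $F<\ell-1$.*

*(b) The maximizer $o$ of $F$ on $P$ is its only critical point in $P_{3\sqrt b}$. Each curve $q\mapsto W(x,q)$ lies on a ray from $o$.*

*(c) The smooth simple closed curve $K=W(K_0\times\{0\})$ passes within $\eta/2$ of every vertex of $P$.*

*Proof.* Shrinking $P$ toward a strictly positive point shows that $P_\nu$ is $\eta/2$-dense in $P$ for small $\nu$. Fix such a $\nu$ and put $\ell=\min_{P_\nu}F-1$.

Let $M=1+\max_P|w|$, and take $b\le1/2$ with $4\sqrt b\le\nu$. If $w\in P$ has a coordinate at most $3\sqrt b$ and $w'\in P_\nu$, then (6) gives

$$F(w)-F(w')\le2c\log(4\sqrt b/\nu)+3cm\log(M/\nu).$$

This is below $-2$ for small $b$, which proves (a).

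By (a) and Lemma 2.3, the maximizer $o$ is interior to $P_{3\sqrt b}$. Along each ray from $o$, the function $F$ has negative derivative until the ray leaves $P_{3\sqrt b}$, and by then $F<\ell-1$. The direction of the ray and the value of $F-\ell$ are therefore smooth coordinates. They define $W$ and give (b).

Every vertex has a zero coordinate, so $F<\ell$ there. The segment from a vertex to its nearest point in $P_\nu$ thus meets $\{F=\ell\}$. This produces finitely many directions from $o$. On a connected manifold of dimension at least two, any finite tuple of distinct points can be carried to any other of the same length by a diffeomorphism. Reparametrizing $S^{d-1}$ accordingly puts all these directions on $K_0$, which proves (c). □

## 3. Theoretical Analysis

We first state what remains true under constraints.

**Theorem 3.1.** *Let $\Phi$, $y$ and $a_0,b_0>0$ be arbitrary, and let $C$ be nonempty, closed and convex. From every start, the iterates (2) are bounded and satisfy*

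$$\mathcal L_C(u^k)-\mathcal L_C(u^{k+1})\ge\kappa|\delta^k|^2,\qquad|\nabla\mathcal L_C(u^k)|\asymp|\delta^k|,\qquad|\theta^{k+1}-\theta^k|=O(|\delta^k|).\tag{7}$$

*In particular, all cluster points of $(u^k)$ are stationary for $\mathcal L_C$. The whole sequence converges if $C$ is given by finitely many constraints (1) with real-analytic $f_i$, or if $\dim C\le2$.*

The proof is in Appendix A. Our main result shows that "analytic" cannot be replaced by $C^\infty$, and that "two" cannot be replaced by three.

**Theorem 3.2.** *Let Assumption 2.2 hold with $d\ge3$. Fix $a_0>0$ and $\eta>0$, and let $0<b_0<b_1$ as in Lemma 2.4. There is a $C^\infty$ convex function $f:\mathbb R^m\to\mathbb R$ such that*

$$C=\{w:\Phi w=y,\ f(w)\le0\}$$

*is a $d$-dimensional subset of $P$ within Hausdorff distance $\eta$ of $P$. For Lebesgue-almost every start $(\gamma^0,\lambda^0)\in(0,\infty)^{m+1}$:*

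*(a) $\mathcal L_C(u^k)$ decreases to the global minimum of $\mathcal L_C$.*

*(b) The cluster points of $(\theta^k)$ form exactly the closed curve $K$, which passes within $\eta/2$ of every vertex of $P$.*

*For these starts, neither the weights nor the hyperparameters converge.*

The proof is in Appendix B. We carve a spiral valley around $K$ into the boundary of $\{F\ge\ell\}$. The main work is to show that almost no orbit can reach $K$ without following the valley.

We next ask how fast the estimate can travel. The estimates make an **$\eta$-tour** during a time interval if they come within $\eta$ of every vertex of $P$ during that interval. They **follow the schedule** $(n_j)$ if there are $j_0$ and times $k_{j_0}<k_{j_0+1}<\cdots$ such that, for all $j\ge j_0$, we have $k_{j+1}-k_j\le n_j$ and an $\eta$-tour occurs during $[k_j,k_{j+1}]$.

**Theorem 3.3.** *Keep the hypotheses of Theorem 3.2, with $\eta\le\operatorname{diam}(P)/3$. Let $(n_j)$ be a nondecreasing sequence of positive integers.*

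*(a) If the estimates follow $(n_j)$ for some closed convex $C$ and some start, then $\sum_j1/n_j<\infty$.*

*(b) Conversely, let $d\ge8$ and $\sum_j1/n_j<\infty$. There is a closed convex set with*

$$\{w\ge\eta\mathbf1\}\subset C\subset\{w\ge0\}\tag{8}$$

*for which the estimates follow $(n_j)$ from a nonempty open set of starts. For $3\le d\le7$, the same holds with $n_j=j^5$.*

*(c) For $d\ge8$ and $n_j=\lceil j\log^2(j+1)\rceil$, the runs in (b) make $\Omega(\sqrt N/\log N)$ successive $\eta$-tours in $N$ iterations. For all large $k$, both $|\theta^{k+1}-\theta^k|$ and $|\nabla\mathcal L_C(u^k)|$ are at least $\kappa/(\sqrt k\log k)$.*

*(d) For each $N$, some polyhedron satisfying (8) produces the same first $N$ iterations as the set in (b), from the same starts.*

The proof is in Appendix C. By (7), the steps are square-summable, so the path length after $N$ iterations is always $o(\sqrt N)$ and the smallest gradient norm is $O(N^{-1/2})$. Part (c) matches both exponents on a single instance. By (d), they cannot be improved uniformly even over polyhedra, for which each individual run converges.

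## 4. Connection to Sparse Recovery

A support is usually read from an SBL estimate by thresholding. In the examples above, this support never settles.

**Corollary 4.1.** *Let $\eta$ be less than half the smallest nonzero coordinate of any vertex of $P$. For the constraints and starts of Theorem 3.2 or Theorem 3.3(b), and for every vertex $v$, the set $\{i:|\theta_i^k|>\eta\}$ equals the support of $v$ for infinitely many $k$.*

*Proof.* The two sets agree whenever $|\theta^k-v|\le\eta$, and this happens infinitely often. □

For example, take

$$\Phi=\begin{pmatrix}1&1&1&1&1\\1&2&3&4&5\end{pmatrix},\qquad y=\begin{pmatrix}1\\3\end{pmatrix}.$$

Here $P$ is bounded, contains $\frac15\mathbf1$ and has dimension three. Its vertices have supports

$$\{3\},\quad\{1,4\},\quad\{1,5\},\quad\{2,4\},\quad\{2,5\},$$

and their nonzero coordinates are at least $1/3$. The first is the unique sparsest solution. For any $\eta<1/6$, all small $b_0$ and the constraint of Theorem 3.2, almost every run selects each of these five supports infinitely often.

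## 5. Discussion and Limitation

Under arbitrary convex constraints, the Min-Min method retains descent, stationarity of cluster points and square-summable steps. Convergence of the estimate requires more. In our examples the cause is the concavity that promotes sparsity: a level set of the reduced objective bounds a convex set, and so can itself be imposed as a constraint.

Our constraints are built from the data and the hyperprior. They do not suggest that plain non-negativity causes non-convergence, which Theorem 3.1 rules out. We analyze the iteration in exact arithmetic, without permanent deletion of columns. A stopping rule based on small steps still terminates, although the support it returns need not be final.

Theorem 3.2 covers almost every start but gives no lower bound on the speed of the motion. Theorem 3.3 gives the optimal speed, but only on an open set of starts and with a nonsmooth constraint. We do not know whether one constraint can do both, and we have not tried to minimize the dimension eight.

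## A. Proof of Theorem 3.1

**(i) Descent.** Let $\delta=\mathcal A(u)-u$. By (2), $\tau_i(\theta(u))^2e^{-u_i}=D_ie^{2\delta_i}$. The function $R$ is concave in $(e^{u_0},\dots,e^{u_m})$. Its tangent inequality, together with $\mathcal L_C(u+\delta)\le J(u+\delta,\theta(u))$, gives

$$\mathcal L_C(u+\delta)-\mathcal L_C(u)\le\sum_iD_i\big[(e^{\delta_i}-1)+e^{2\delta_i}(e^{-\delta_i}-1)\big]=-\sum_iD_i(e^{\delta_i}-1)^2.$$

Also $\mathcal L_C(u)\ge nu_0+\sum_i(cu_i+2be^{-u_i})$, which tends to infinity with $|u|$. The iterates are therefore bounded. Now (7) follows from the last display, from (3), and from the local Lipschitz continuity of $\theta$.

In particular $\sum_k|\delta^k|^2<\infty$, so the cluster sets of $(u^k)$ and $(\theta^k)$ are compact and connected. Lemma 2.1 gives

$$\|u^k-U(\theta^k)\|_\infty\le2\|\delta^k\|_\infty,\qquad\mathcal L_C(u^k)=F(\theta^k)+O(|\delta^k|^2).\tag{9}$$

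Let $L^*=\lim_k\mathcal L_C(u^k)$ and $E_k=\mathcal L_C(u^k)-L^*$. By (9), the cluster points of $(u^k)$ are the points $U(w)$ with $w$ a cluster point of $(\theta^k)$. For these, $\theta(U(w))=w$ and $F(w)=L^*$.

**(ii) A criterion for convergence.** Suppose there are a cluster point $u^*$ and $\beta\in[\frac12,1)$ such that

$$E_k^\beta=O(|\delta^k|)\quad\text{for all iterates in a neighborhood of }u^*.\tag{10}$$

If some $E_k=0$, the sequence is eventually constant. Otherwise, for those iterates,

$$E_k^{1-\beta}-E_{k+1}^{1-\beta}\ge(1-\beta)E_k^{-\beta}(E_k-E_{k+1})\ge\kappa|\delta^k|.$$

Start from an iterate very close to $u^*$ with $E_k$ very small. Summing this inequality shows that the sequence never leaves the neighborhood and has finite length. Hence it converges.

We use the Łojasiewicz inequality in the following form (Bolte et al., 2007). If $g$ is $C^1$ and subanalytic near a critical point $u^*$, then $|g(u)-g(u^*)|^\beta=O(|\nabla g(u)|)$ near $u^*$ for some $\beta\in[\frac12,1)$.

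**(iii) Analytic constraints.** Near a cluster point, $\mathcal L_C$ is the minimum of the analytic function $J$ over the intersection of $C$ with a large closed ball. That set is compact and semianalytic, so $\mathcal L_C$ is subanalytic there. The Łojasiewicz inequality and (7) give (10).

**(iv) Dimension at most two.** Suppose $(\theta^k)$ does not converge. We first find a cluster point $w^*$ such that $F=L^*$ at all relative boundary points of $C$ near $w^*$.

A cluster point in the relative interior qualifies trivially. If there is none, the cluster set is a connected subset of the relative boundary with more than one point. Then $\dim C=2$, the relative boundary is a topological one-manifold, and the cluster set contains an open arc of it. Any point of this arc qualifies.

Let $u^k$ be near $u^*=U(w^*)$, so that $\theta^k$ is near $w^*$. There are two cases.

- If $\theta^k$ is on the relative boundary, (9) gives $E_k=O(|\delta^k|^2)$.
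- If $\theta^k$ is in the relative interior, it minimizes $J(u^k,\cdot)$ over the affine hull of $C$. At $u^k$, the value and gradient of $\mathcal L_C$ then agree with those of the analytic function $g=\mathcal L_{\operatorname{aff}C}$. If this case occurs arbitrarily close to $u^*$, then $g(u^*)=L^*$ and $\nabla g(u^*)=0$, and the Łojasiewicz inequality for $g$ applies.

Thus (10) holds and the sequence converges, a contradiction. So $(\theta^k)$ converges, and by (9) so does $(u^k)$. □

## B. Proof of Theorem 3.2

**(i) The constraint.** For $x\in S^{d-1}$, write $x_1+\mathrm ix_2=\zeta=\rho e^{\mathrm i\varphi}$ and $s=1-\rho^2$. Define

$$\psi(x)=\exp\Big(-\frac1s+\operatorname{Re}\big(\zeta e^{\mathrm i/s^2}\big)+x_3\Big)\quad(s>0),\qquad\psi=0\text{ on }K_0.$$

The factor $e^{-1/s}$ makes $\psi$ smooth, with all derivatives zero on $K_0$.

We locate its critical points off $K_0$. Write $(x_3,\dots,x_d)=\sqrt s\,z$ with $z\in S^{d-3}$. At $\zeta=0$, the derivative in $\zeta$ is nonzero. For $0<\rho<1$, use the coordinates $(\rho,\alpha,z)$ with $\alpha=\varphi+s^{-2}$. Then

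$$\log\psi=-1/s+\rho\cos\alpha+z_1\sqrt s.\tag{11}$$

A critical point has $\sin\alpha=0$, $z_1=\pm1$ and $\cos\alpha=2\rho/s^2+z_1\rho/\sqrt s$. The last expression is positive, so $\cos\alpha=1$. It is also analytic in $\rho$, with limits $0$ and $\infty$ at the ends of $(0,1)$, so it equals $1$ only finitely often. Thus $\psi$ has finitely many critical points off $K_0$, and $\partial_\alpha^2\psi<0$ at each of them.

Take a smooth function $\chi:(-1,1)\to[0,1]$ of compact support, equal to $1$ on $[-\frac12,\frac12]$. Put $\tilde\psi(W(x,q))=\psi(x)\chi(q)$, and $\tilde\psi=0$ elsewhere on $P$. By Lemma 2.3, we can choose $\epsilon>0$ so small that $\epsilon\psi<\frac12$ and $F-\epsilon\tilde\psi$ has negative definite Hessian on $P_{3\sqrt b}$. Define

$$C=\{w\in P_{3\sqrt b}:F(w)-\epsilon\tilde\psi(w)\ge\ell\}.$$

This set is compact and convex, and $P_\nu\subset C\subset P$. It has $o$ in its interior, and

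$$\partial C=\{W(x,\epsilon\psi(x)):x\in S^{d-1}\},\qquad F=\ell+\epsilon\psi\ \text{ on }\partial C.\tag{12}$$

The boundary is a smooth radial graph about $o$. Hence the gauge $\mathsf g$ of $C-o$ in $\ker\Phi$ is convex and smooth away from zero. Let $\operatorname{pr}$ be the orthogonal projection onto $\ker\Phi$. Let $\omega$ be smooth, convex, nondecreasing and constant near $0$, with $\omega(t)\le0$ exactly when $t\le1$. Then $f(w)=\omega(\mathsf g(\operatorname{pr}(w-o)))$ describes $C$ as required.

The minimum of $F$ on $C$ is $\ell$, attained exactly on $K$. Therefore $\min\mathcal L_C=\ell$, and each point of $U(K)$ is fixed by $\mathcal A$. On positive vectors, $U$ has the smooth left inverse $w_i=(e^{u_i}D_i(u)-2b)^{1/2}$. So $U'$ is injective there, and $U(K)$ is a smooth closed curve.

**(ii) Fixed points and linearization.** At a fixed point $p=U(w)$ with $w=\theta(p)$, we have $\nabla_wJ(p,w)=\nabla F(w)$. Thus $\langle\nabla F(w),w'-w\rangle\ge0$ for all $w'\in C$. It follows that $w=o$, or that $w$ is a critical point of $F|_{\partial C}$.

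By (i), $w$ lies in $K$ or in a finite set $Z$ disjoint from $K$. Through each point of $Z$ passes a smooth curve in $C$ along which $F$ has zero first derivative and negative second derivative at that point. Since cluster sets are connected, every orbit either converges to a point of $U(Z)$ or approaches $U(K)$.

The map $\theta$ is smooth near each fixed point. This is clear if $w=o$. If $w\in\partial C$, the gradient of $F$ along $\ker\Phi$ is nonzero, so the constraint has a positive multiplier. The Lagrangian has positive definite Hessian, and the constraint has nonzero gradient. The implicit function theorem, applied to the optimality conditions, shows that $\theta$ is smooth near $p$ and takes values in $\partial C$ there.

Let $H=\nabla^2\mathcal L_C(p)$. Since $\mathcal L_C\le J(\cdot,w)$ with equality at $p$, (4) gives $H\preceq B+D\prec2D$. By (3),

$$\mathcal A'(p)=I-\tfrac12D^{-1}H.\tag{13}$$

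This matrix is self-adjoint for the inner product defined by $D(p)$, and its eigenvalues are positive.

**(iii) Preimages of null sets are null.** On $C$ we have $\tau_0^2=2b$, so $\theta$ does not depend on $u_0$. Put $\beta_i=e^{-u_i}$ for $i\ge1$. The function

$$\beta\mapsto\min_{w\in C}\sum_{i\ge1}\beta_i\tau_i(w)^2$$

is concave, with locally Lipschitz gradient $(\tau_i(\theta)^2)_{i\ge1}$. By Rademacher's theorem, for almost every $\beta$ this gradient has a Jacobian $-S$, and concavity gives $v^TSv\ge0$ for all $v$. For such $\beta$ and every $u_0$,

$$2\mathcal A'(u)=I-D^{-1}B+\begin{pmatrix}0&0\\0&\operatorname{diag}(\tau_i^{-2})\,S\operatorname{diag}(\beta_i)\end{pmatrix}.$$

The determinant is analytic in $u_0$. As $u_0\to\infty$, we have $h_i\le e^{u_i-u_0}|\phi_i|^2\to0$ for $i\ge1$, so $B\to0$ by (4). The determinant therefore tends to that of

$$\operatorname{diag}(\tau_i^{-2})\,\big[\operatorname{diag}(\tau_i^2/\beta_i)+S\big]\operatorname{diag}(\beta_i),$$

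which is invertible. By Fubini's theorem, $\det\mathcal A'\ne0$ almost everywhere.

The area formula for locally Lipschitz maps gives $\int_{\mathcal A^{-1}(N)}|\det\mathcal A'|=0$ for every Borel null set $N$. Hence $\mathcal A^{-1}(N)$ is null. Consequently, the starts whose orbits ever enter a given null set form a null set.

**(iv) Almost no orbit converges to $U(Z)$.** This step follows Lee et al. (2016). Let $p=U(w)$ be a fixed point with $w\in Z$, and let $w(t)$ be the curve from (ii). We have $\mathcal L_C(U(w(t)))\le F(w(t))$, with equality at $t=0$. So $H$ has a negative eigenvalue. By (13), $\mathcal A$ is a local diffeomorphism at $p$, and $\mathcal A'(p)$ has an eigenvalue greater than $1$.

At such a fixed point, the center-stable manifold theorem (Shub, 1987, Theorem III.7) says that all points whose forward orbits stay in a sufficiently small neighborhood lie in a $C^1$ disc of positive codimension. This disc is null, and (iii) applies.

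**(v) The spectrum along $U(K)$.** Let $p=U(w)$ with $w\in K$. Then $H\succeq0$. We claim that

$$\ker H=U'(w)\,T_w\partial C,$$

which has dimension $d-1$.

For a smooth curve $w(t)\subset\partial C$ through $w$, (12) gives $0\le\mathcal L_C(U(w(t)))-\ell\le F(w(t))-\ell=o(t^2)$. This proves one inclusion. Conversely, (5) and $F\ge\ell$ on $C$ give

$$\mathcal L_C(u)-\ell\ge\kappa|u-U(\theta(u))|^2$$

near $p$. Taking $u=p+tv$ with $v\in\ker H$ yields $v=U'(w)\theta'(p)v$. Since $\theta'(p)v\in T_w\partial C$, the claim follows.

Thus $\mathcal A'(p)$ has the eigenvalue $1$ with multiplicity exactly $d-1$. By compactness, all its other eigenvalues lie in $(0,r_0]$ for some $r_0<1$ independent of $p$. The spectral projection $Q_p$ for the eigenvalue $1$ is continuous in $p$.

Fix $r\in(r_0,1)$. Call an orbit **fast** if $|u^k-p|=O(r^k)$ for some $p\in U(K)$.

**(vi) Almost no orbit is fast.** We use the sequence-space argument of Irwin (1970). Fix $p^*\in U(K)$, and put $M=\mathcal A'(p^*)$ and $Q=Q_{p^*}$. Let $\mathcal X$ be the Banach space of sequences $v=(v_k)_{k\ge0}$ in $\mathbb R^{m+1}$ with finite norm $\sup_kr^{-k}|v_k|$. For $p\in U(K)$, define

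$$\mathcal G(v,p)=\Big(\big(v_{k+1}-\mathcal A(p+v_k)+p\big)_{k\ge0},\ (I-Q)v_0\Big)\in\mathcal X\times\operatorname{ran}(I-Q).$$

This map is $C^1$ near $(0,p^*)$, because $\mathcal A(p+v_k)-p=\big(\int_0^1\mathcal A'(p+tv_k)\,dt\big)v_k$ and $\mathcal A$ is smooth there. Its derivative in $v$ at $(0,p^*)$ is $v\mapsto\big((v_{k+1}-Mv_k)_k,(I-Q)v_0\big)$. This derivative has a bounded inverse, which sends $(e,\xi)$ to the sequence

$$v_k=M^k\xi+\sum_{j<k}M^{k-1-j}(I-Q)e_j-\sum_{j\ge k}Qe_j.$$

By the implicit function theorem, the small solutions of $\mathcal G(v,p)=(0,\xi)$ with $p$ near $p^*$ are given by a $C^1$ function $v(p,\xi)$. The points $p+v_0(p,\xi)$ form a $C^1$ image of a manifold of dimension

$$1+(m+1)-(d-1)\le m,$$

where we use $d\ge3$. They therefore form a null set in $\mathbb R^{m+1}$.

Finitely many neighborhoods of points $p^*$ cover $U(K)$. For a fast orbit with limit $p$, the tail $(u^{N+k}-p)_k$ has norm $O(r^N)$ in $\mathcal X$. So the orbit enters one of these finitely many null sets, and (iii) applies.

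**(vii) Every remaining orbit winds around $K$.** Consider an orbit that approaches $U(K)$ and is not fast. Then $\delta^k\ne0$ for all $k$, and $E_k=\mathcal L_C(u^k)-\ell$ is positive and decreases to zero. This proves (a).

Let $p_k\in U(K)$ be nearest to $u^k$. Let $X_k$ and $Y_k$ be the $D(p_k)$-norms of $Q_{p_k}\delta^k$ and $(I-Q_{p_k})\delta^k$. Since $\delta^{k+1}=\mathcal A'(p_k)\delta^k+o(|\delta^k|)$ and $p_{k+1}-p_k\to0$,

$$X_{k+1}=X_k+o(X_k+Y_k),\qquad Y_{k+1}\le r_0Y_k+o(X_k+Y_k).$$

If $Y_k\ge X_k$ for all large $k$, then $|\delta^k|=O(r^k)$ and the orbit is fast. Hence $X_k>Y_k$ for arbitrarily large $k$. The two estimates show that this inequality persists once $k$ is large. It follows that $|\delta^k|\asymp X_k$ and $X_{k+1}/X_k\to1$. Since $E_k\ge\kappa\sum_{j\ge k}|\delta^j|^2$ by (7), we obtain

$$|\delta^k|^2=o(E_k).\tag{14}$$

For large $k$, (ii) allows us to write $\theta^k=W(x^k,\epsilon\psi(x^k))$. By (9), (12) and (14), $\epsilon\psi(x^k)=(1+o(1))E_k$. In particular $s_k>0$ and $s_k\to0$. Choose real lifts $\varphi_k$ of the angles with $\varphi_{k+1}-\varphi_k\to0$, and put $\alpha_k=\varphi_k+s_k^{-2}$. By (11),

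$$\log E_k=\log\epsilon-1/s_k+\cos\alpha_k+o(1).\tag{15}$$

Moreover, $|x^{k+1}-x^k|=O(|\delta^k|)=O(e^{-1/(2s_k)})$. Hence $\alpha_{k+1}-\alpha_k\to0$.

Suppose $(\varphi_k)$ were bounded. Then $\alpha_k\to\infty$. For a large integer $N$, let $k<k'$ be the first indices at which $\alpha$ reaches $(2N-1)\pi$ and $2N\pi$. As $N\to\infty$, we have $\cos\alpha_k\to-1$ and $\cos\alpha_{k'}\to1$. The difference $s_{k'}^{-2}-s_k^{-2}$ stays bounded, so $s_{k'}^{-1}-s_k^{-1}\to0$. By (15), $\log E_{k'}-\log E_k\to2$, contradicting descent.

Thus $(\varphi_k)$ is unbounded and its increments tend to zero. Every angle is therefore a cluster point modulo $2\pi$, and the cluster set of $(\theta^k)$ is all of $K$. By (ii), (iv) and (vi), this holds for almost every start. □

## C. Proof of Theorem 3.3

**(i) Necessity.** Two vertices of $P$ are at distance $\operatorname{diam}P$, so an $\eta$-tour has length at least $\operatorname{diam}(P)/3$. By the Cauchy–Schwarz inequality,

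$$\sum_{k_j\le k<k_{j+1}}|\theta^{k+1}-\theta^k|^2\ge\frac{(\operatorname{diam}P)^2}{9n_j}.$$

The left sides are summable by (7). This proves (a).

For the other parts, we construct the estimates first and then a convex set that forces them.

**(ii) Speeds.** Put $e_j=4\max_{i\le j}2^{i-j}/n_i$. This sequence is nonincreasing and summable, with $e_j\ge4/n_j$ and $e_{j+1}\ge e_j/2$. For the two explicit schedules in the theorem, $e_j\asymp1/n_j$.

Let $\varepsilon(t)$ be the piecewise linear function with $\varepsilon(j)=e_j$. Then $|\varepsilon'|\le\varepsilon$. For a large $t_0$, set

$$\varepsilon_k=\varepsilon(t_k),\qquad t_{k+1}=t_k+\varepsilon_k,\qquad I(t,t')=\Big|\int_t^{t'}\varepsilon\Big|.$$

We have $t_k\to\infty$ and $\varepsilon_k\le\frac14$, and

$$0\le\varepsilon_k-\varepsilon_{k+1}\le\varepsilon_k^2,\qquad\varepsilon_k^2\le2I(t_k,t_{k+1}).\tag{16}$$

**(iii) A curve with separated turns.** For large $t$, we construct

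$$x(t)=\Big(\sqrt{1-|\xi(t)|^2}\,(\cos2\pi t,\sin2\pi t),\ \xi(t),\ 0,\dots,0\Big)\in S^{d-1}.$$

Here $\xi(t)\to0$, and $\xi$ has bounded first and second derivatives. For large $t$ and $t'$, any such curve satisfies

$$|x(t)-x(t')|\ge\max\{\operatorname{dist}(t-t',\mathbb Z),\ |\xi(t)-\xi(t')|\}.\tag{17}$$

We choose $\xi$ so that, uniformly as $\min(t,t')\to\infty$,

$$I(t,t')=o\big(|x(t)-x(t')|^2\big)\quad\text{whenever }|t-t'|\ge\tfrac12.\tag{18}$$

*The case $d\ge8$.* Identify the base-eight digits with the points of $\{0,1\}^3$, sending $0$ to the origin. For $\sigma\in[0,1)$ with digits $d_1,d_2,\dots$, using the terminating expansion when there is a choice, put

$$S(\sigma)=\sum_{i\ge1}(2/5)^id_i\in\mathbb R^3.$$

If $\sigma$ and $\sigma'$ first differ in digit $i$, then $|\sigma-\sigma'|\le8^{1-i}$ and $|S(\sigma)-S(\sigma')|\ge\frac13(2/5)^i$. Hence

$$|\sigma-\sigma'|\le72\,(25/32)^i\,|S(\sigma)-S(\sigma')|^2.\tag{19}$$

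As $\sigma,\sigma'\to0$, we have $i\to\infty$ and $S(\sigma)\to0$.

Let $\sigma_j=\sum_{i\ge j}e_i$. Take a smooth $\chi$ with compact support in $(0,1)$, equal to $1$ on $[\frac18,\frac78]$. Writing $\{t\}$ for the fractional part, put

$$\xi_0(t)=\chi(\{t\})\,S(\sigma_{\lfloor t\rfloor}),\qquad\xi(t)=\big(\xi_0(t),\ \xi_0(t+\tfrac12)\big)\in\mathbb R^6.$$

Let $t'\ge t+\frac12$. If $\operatorname{dist}(t'-t,\mathbb Z)>\frac18$, then (18) follows from (17) and the integrability of $\varepsilon$.

Otherwise, $|t'-t-j|\le\frac18$ for some integer $j\ge1$. Choose $\beta\in\{0,\frac12\}$ with $\{t+\beta\}\in[\frac14,\frac34]$, and let $l=\lfloor t+\beta\rfloor$. Then $\xi_0(t+\beta)=S(\sigma_l)$ and $\xi_0(t'+\beta)=S(\sigma_{l+j})$, while

$$I(t,t')\le e_{l-1}+\dots+e_{l+j}\le4(\sigma_l-\sigma_{l+j}).$$

Now (17) and (19) give (18).

*The case $3\le d\le7$, $n_j=j^5$.* Take $\xi(t)=1/t\in\mathbb R$. If $t+\frac12\le t'\le2t$, then $I=O((t'-t)t^{-5})$ and $|\xi(t)-\xi(t')|^2\ge(t'-t)/(8t^4)$. If $t'>2t$, then $I=O(t^{-4})$ and $|\xi(t)-\xi(t')|^2\ge1/(4t^2)$. Again (18) holds.

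**(iv) The trajectory.** Let $x_k=x(t_k)$, $q_0=0$ and $u^0=U(W(x_0,0))$. Define recursively

$$w^k=W(x_k,q_k),\qquad u^{k+1}=T(u^k,w^k),\qquad g^k=\nabla_wJ(u^k,w^k),$$

$$r^k=g^k-\nabla F(w^k),\qquad q_{k+1}=q_k-\langle r^k,\ W(x_{k+1},q_k)-w^k\rangle.$$

Put $v^k=u^k-U(w^k)$ and $\Delta^k=w^{k+1}-w^k$. The vector $r^k$ is a smooth function of $(v^k,w^k)$ that vanishes when $v^k=0$.

We check by induction that the recursion is well defined when $t_0$ is large. As long as $|q_k|\le\frac14$ and $\|v^k\|_\infty\le1$, there is a constant $M$, independent of $t_0$, such that

$$|q_{k+1}-q_k|\le M\|v^k\|_\infty\varepsilon_k,\qquad\|v^{k+1}\|_\infty\le\tfrac12\|v^k\|_\infty+M\varepsilon_k.$$

The second inequality uses Lemma 2.1. Since $v^0=0$ and $\varepsilon_{k+1}\ge\frac34\varepsilon_k$, induction gives $\|v^k\|_\infty\le4M\varepsilon_k$. By (16), it also gives $|q_k|\le8M^2\int_{t_0}^\infty\varepsilon$. For large $t_0$, these bounds preserve the two hypotheses. We also take $t_0$ large enough that

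$$|W(x,q_k)-W(x,0)|\le\eta/4\quad\text{for all }x\text{ and }k.\tag{20}$$

Thus $v^k$, $r^k$ and $\Delta^k$ are $O(\varepsilon_k)$, and $q_{k+1}-q_k=O(\varepsilon_k^2)$. The smoothness of $W$, the derivative bounds on $x(t)$, and (16) give

$$\Delta^{k+1}-\Delta^k=O(\varepsilon_k^2),\qquad q_{k+1}-q_k=-\langle r^k,\Delta^k\rangle+O(\varepsilon_k^3).\tag{21}$$

Next, Taylor's formula gives

$$v^{k+1}=M_kv^k-U'(w^k)\Delta^k+O(\varepsilon_k^2),\qquad M_k=\partial_uT(U(w^k),w^k).$$

Here $\|M_k\|_\infty=\frac12$ and $M_{k+1}-M_k=O(\varepsilon_k)$. Subtracting consecutive equations yields

$$\|v^{k+2}-v^{k+1}\|_\infty\le\tfrac12\|v^{k+1}-v^k\|_\infty+O(\varepsilon_k^2).$$

Since $\varepsilon_{k+1}^2\ge\frac9{16}\varepsilon_k^2$ and $\frac9{16}>\frac12$, we get $v^{k+1}-v^k=O(\varepsilon_k^2)$. Therefore

$$r^{k+1}-r^k=O\big(|v^{k+1}-v^k|+|v^k|\,|\Delta^k|\big)=O(\varepsilon_k^2).\tag{22}$$

**(v) Each gradient supports the whole trajectory.** By Lemma 2.3 and $F(w^k)=\ell+q_k$, there is $\mu>0$ such that

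$$\langle g^k,w^j-w^k\rangle\ge2\mu|w^j-w^k|^2+\mathcal E_{jk},\qquad\mathcal E_{jk}=q_j-q_k+\langle r^k,w^j-w^k\rangle.$$

We claim that $\mathcal E_{jk}=o(|w^j-w^k|^2)$ uniformly for $j\ne k$ as $\min(j,k)\to\infty$. Note that $|w^j-w^k|\ge\kappa|x_j-x_k|$, because $W^{-1}$ is Lipschitz on compact sets.

Suppose first that $|t_j-t_k|\le\frac12$. Then $\varepsilon_l\asymp\varepsilon_k$ for all $l$ between $j$ and $k$, and (17) gives $|w^j-w^k|\ge\kappa\varepsilon_k|j-k|$. By (21) and (22),

$$|\mathcal E_{jk}|\le\sum_{l=\min(j,k)}^{\max(j,k)-1}\Big(|r^k-r^l|\,|\Delta^l|+O(\varepsilon_l^3)\Big)=O(\varepsilon_k^3|j-k|^2).$$

This proves the claim in the first case.

Suppose next that $|t_j-t_k|>\frac12$. Then $\varepsilon_k=O(I(t_j,t_k))$, and (16) gives $|q_j-q_k|=O(I(t_j,t_k))$. Since $P$ is bounded, $\mathcal E_{jk}=O(I(t_j,t_k))$, and (18) proves the claim.

In both cases we also have $|w^j-w^k|\ge\kappa\varepsilon_k$. Hence there is $k_*$ such that

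$$\langle g^k,w^j-w^k\rangle\ge\kappa\varepsilon_k|w^j-w^k|\qquad\text{for all }j,k\ge k_*.\tag{23}$$

Enlarge $k_*$ so that $\|v^k\|_\infty\le\frac18$ for $k\ge k_*$.

**(vi) The constraint and the open set of starts.** Let $C$ be the closure of

$$\operatorname{conv}\big(\{\eta\mathbf1\}\cup\{w^j:j\ge k_*\}\big)+[0,\infty)^m.$$

This set satisfies (8). Take any $\tilde u^{k_*}$ with $\|\tilde u^{k_*}-u^{k_*}\|_\infty<\rho$, where $\rho\le\frac18$ is small. Define $\tilde u^{k+1}=T(\tilde u^k,w^k)$ and $\tilde g^k=\nabla_wJ(\tilde u^k,w^k)$. By Lemma 2.1,

$$\|\tilde u^k-u^k\|_\infty\le2^{k_*-k}\rho\le\rho\,\varepsilon_k/\varepsilon_{k_*}.$$

For small $\rho$, (23) therefore gives $\langle\tilde g^k,w^j-w^k\rangle\ge0$ for all $j,k\ge k_*$.

Since $\Phi w^k=y$, we have $\tilde g_i^k=2w_i^ke^{-\tilde u_i^k}>0$. Moreover,

$$w_i^k\tilde g_i^k=2D_i(U(w^k))\cdot\frac{(w_i^k)^2}{\tau_i(w^k)^2}\cdot e^{U_i(w^k)-\tilde u_i^k}\in[c,4c],$$

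because the three factors lie in $[2c,3c]$, $[\frac9{11},1]$ and $[e^{-1/4},e^{1/4}]$. By Lemma 2.4(a), some coordinate of $w^k$ is below $\nu$. Thus

$$\langle\tilde g^k,\eta\mathbf1\rangle\ge c\eta/\nu\ge4cm\ge\langle\tilde g^k,w^k\rangle.$$

Together these inequalities give $\langle\tilde g^k,w-w^k\rangle\ge0$ for every $w\in C$. By convexity, $w^k$ minimizes $J(\tilde u^k,\cdot)$ over $C$. So the method (2), started from $\tilde u^{k_*}$, produces exactly the estimates $w^{k_*},w^{k_*+1},\dots$.

**(vii) Counting tours.** Let $k_j$ be the first index with $t_k\ge j$. On $[j,j+1]$ we have $\varepsilon\ge2/n_j$, so $k_{j+1}-k_j\le n_j/2+1\le n_j$ for large $j$.

As $j\to\infty$, every point of $K_0$ is within $o(1)$ of $\{x_k:k_j\le k\le k_{j+1}\}$. By Lemma 2.4(c) and (20), the estimates make an $\eta$-tour on this interval for all large $j$. Shifting time by $k_*$ proves (b).

For the schedule in (c), we have $\varepsilon\asymp1/(j\log^2j)$ on $[j,j+1]$. Hence $k_j\asymp j^2\log^2j$, which gives the number of tours, and $\varepsilon_k\asymp1/(\sqrt k\log k)$. The bound $|w^{k+1}-w^k|\ge\kappa\varepsilon_k$ from (v), together with (7), gives the two remaining bounds in (c).

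Finally, keep only $w^{k_*},\dots,w^{k_*+N}$ in the definition of $C$. The result is a polyhedron that satisfies (8), is contained in $C$, and contains the first $N+1$ minimizers. It therefore produces the same first $N$ iterations, which proves (d). □
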